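\documentclass[a4paper,11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\newcommand{\ft}{{\mathcal{F}}}

\begin{document}

\title{Periodic quotients and holomorphic phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Liehr's theorem that the modulus on a family of
parallel lines $e^{i\theta}(\R+i\Lambda)$ determines every entire function up
to a constant phase exactly when no arithmetic progression contains $\Lambda$.
For $\theta=0$ the argument is a single identity: if $|F|=|H|$ on $\R+i\Lambda$
and $Q=F/H$, then $Q(z+2i\lambda)=1/\overline{Q(\overline z)}$ for all
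$\lambda\in\Lambda$. Since the right-hand side does not involve $\lambda$, the
periods of $Q$ supply the progression. No factorization theorem, counting of
zeros, or equidistribution is needed.
\end{abstract}

\maketitle

\section{Introduction and results}

\subsection{General statement}

For entire functions $F$ and $H$, write $F\sim H$ if $F=\tau H$ for a constant
$\tau$ of modulus one. Such functions have the same modulus everywhere.
Holomorphic phase retrieval asks on which sets the moduli have to agree in
order to force $F\sim H$. Accordingly, given a class $\ft$ of entire functions,
a set $\mathcal U\subseteq\C$ is called a \emph{uniqueness set for the phase
retrieval problem in} $\ft$ if any $F,H\in\ft$ with $|F|=|H|$ on $\mathcal U$
satisfy $F\sim H$.

Liehr \cite[Theorem 1.1]{Liehr} determined which unions of parallel lines have
this property. In the statement, an \emph{arithmetic progression} means a set
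$a\Z+b$ with $a,b\in\R$, the case $a=0$ included.

\begin{theorem}[Liehr]\label{thm:main}
Suppose that a complex vector space $\ft$ of entire functions contains
$z\mapsto e^{\xi z}$ for each $\xi\in\C\setminus\{0\}$. For $\theta\in\R$ and
$\Lambda\subseteq\R$, the following are equivalent.
\begin{enumerate}
\item The set $e^{i\theta}(\R+i\Lambda)$ is a uniqueness set for the phase
retrieval problem in $\ft$.
\item No arithmetic progression contains $\Lambda$.
\end{enumerate}
\end{theorem}

Applications to Gabor phase retrieval and to Pauli-type problems are given in
\cite{Liehr}. The purpose of this note is to prove Theorem \ref{thm:main} from
the identity theorem and division with remainder.

\subsection{Earlier proofs}

The proof of (2)$\,\Rightarrow\,$(1) in \cite{Liehr} treats the zeros and the
zero-free factors of $F$ and $H$ separately. It uses one periodicity statement
for the difference of the zero multiplicities, and a second one for the
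difference of the exponents in the Weierstrass factorizations. Each is then
combined with an arithmetic lemma, proved by means of Weyl's equidistribution
theorem, that produces an accumulation point.

The closest related result is Wellershoff's theorem on three parallel lines
with incommensurable distances \cite[Theorem 12, Remarks 7 and 13]{Wellershoff};
see \cite{ChenLuSun} for a sampled version. Its proof has the same two stages.
Kronecker's theorem shows that the zeros agree, and the remaining factor is
handled by Hadamard factorization or, in infinite order, by Weierstrass
factorization and reflection of harmonic functions. The three-line theorem does
not contain Theorem \ref{thm:main}: the set $\{n+1/n : n=1,2,\dots\}$ lies in
no arithmetic progression, although each of its finite subsets does.

The proof below has one stage. We show that the meromorphic function $F/H$ is
itself periodic. This removes the factorization and the case distinction on the
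zeros. It also removes the arithmetic lemma, because the required progression
can be read off from the periods of $F/H$.

\subsection{Lines of equal modulus}

The same identity describes all horizontal lines on which two given functions
have equal modulus. Put
\[
L(F,H)\coloneqq\{\lambda\in\R : |F|=|H| \text{ on } \R+i\lambda\}.
\]

\begin{corollary}\label{cor:lines}
If $F\not\sim H$ are entire, then $L(F,H)$ is either empty or equal to an
arithmetic progression. Every arithmetic progression arises in this way.
\end{corollary}

\section{Proof of Theorem \ref{thm:main}}

For a meromorphic function $Q$ on $\C$, we set
\[
Q^*(z)\coloneqq\overline{Q(\overline z)},\qquad
P(Q)\coloneqq\{t\in\R : Q(\cdot+2it)=Q\}.
\]
Then $Q^*$ is meromorphic and $P(Q)$ is an additive subgroup of $\R$. We need
one textbook fact about periods (compare \cite[Chapter 7]{Ahlfors}), and we
include its proof.

\begin{lemma}\label{lma:periods}
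If $Q$ is not constant, then $P(Q)=a\Z$ for some $a\geq0$.
\end{lemma}

\begin{proof}
Take a point $z_0$ that is not a pole of $Q$. It is an isolated zero of
$Q-Q(z_0)$, so there is a $\delta>0$ with $P(Q)\cap(-\delta,\delta)=\{0\}$.
Distinct elements of the group $P(Q)$ are therefore at least $\delta$ apart.
Hence either $P(Q)=\{0\}$, or $P(Q)$ has a least positive element $a$. In the
second case, each $t\in P(Q)$ satisfies
$t-\lfloor t/a\rfloor a\in P(Q)\cap[0,a)=\{0\}$, so $P(Q)=a\Z$.
\end{proof}

The other ingredients are also known. Identity \eqref{eq:key} below is the
Schwarz reflection principle for a function of modulus one on a line. In phase
retrieval, two reflections have been combined to obtain a symmetry of the zeros
by Jaming \cite{Jaming} for intersecting lines, by Mallat and Waldspurger
\cite{MallatWaldspurger} for parallel lines, and by Perez
\cite[Lemma 3.1]{Perez} for circles; this is also the method of
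\cite{Liehr,Wellershoff}. Chalendar and Partington \cite{ChalendarPartington}
work with the quotient of the two functions, which they analyze through its
Taylor expansion or through its zeros and poles. The simplification here comes
from using the reflection identity for the quotient as it stands, without
passing to multiplicities. The example in Step 1 is a special case of the one
in \cite{Liehr}, and goes back to \cite{AlaifariWellershoff,Wellershoff}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The substitution $F\mapsto F(e^{i\theta}\,\cdot)$ affects neither the
hypothesis on $\ft$ nor the relation $\sim$, so we take $\theta=0$.

\smallskip
\textbf{Step 1: necessity of (2).}
Let $\Lambda\subseteq a\Z+b$. Since $\{b\}\subseteq\Z+b$, we may take $a\neq0$.
Put
\[
E(z)\coloneqq e^{\pi(z-ib)/a},\qquad
F\coloneqq E+\frac iE,\qquad H\coloneqq E-\frac iE .
\]
Then $F,H\in\ft$. On $\R+i(a\Z+b)$ the function $E$ is real, so $H=\overline F$
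and $|F|=|H|$ there. At the point $i(b+a/4)$ we have $E^2=i$, so $H$ vanishes
there and $F$ does not. Thus $F\not\sim H$, and (1) fails.

\smallskip
\textbf{Step 2: sufficiency of (2).}
Let $F\not\sim H$ be entire functions with $|F|=|H|$ on $\R+i\Lambda$. We have
to find an arithmetic progression containing $\Lambda$. We may assume that
$\Lambda\neq\emptyset$, and we fix $b\in\Lambda$. If one of $F,H$ were the zero
function, the other would vanish on $\R+ib$ and would be zero as well, which is
excluded. So $Q\coloneqq F/H$ is meromorphic, and $|Q|=1$ on $\R+i\Lambda$ away
from the isolated zeros of $H$. As $F\not\sim H$, it follows that $Q$ is not
constant.

Let $\lambda\in\Lambda$. For $z\in\R-i\lambda$ we have
$z+2i\lambda=\overline z\in\R+i\lambda$. Hence, apart from a discrete set of
such $z$,
\[
Q(z+2i\lambda)\,Q^*(z)=|Q(\overline z)|^2=1 .
\]
By the identity theorem for meromorphic functions,
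\begin{equation}\label{eq:key}
Q(\cdot+2i\lambda)=1/Q^* \quad\text{on }\C .
\end{equation}
The right-hand side is the same for all $\lambda\in\Lambda$. Therefore
$Q(\cdot+2i\lambda)=Q(\cdot+2ib)$, that is, $\lambda-b\in P(Q)$.
Lemma \ref{lma:periods} now gives $\Lambda\subseteq P(Q)+b=a\Z+b$.
\end{proof}

\begin{remark}
Step 2 applies equally to meromorphic functions $F,H$ on $\C$ whose moduli
agree on $\R+i\Lambda$ away from their poles: one only adds the poles to the
discrete exceptional set. Hence Theorem \ref{thm:main} also holds for vector
spaces of meromorphic functions.
\end{remark}

\section{Proof of Corollary \ref{cor:lines}}

\begin{proof}
Suppose that $b\in L(F,H)$. Step 2, applied with $\Lambda=L(F,H)$, shows that
$Q=F/H$ is non-constant and that $L(F,H)\subseteq P(Q)+b$. Conversely, let
$\lambda\in P(Q)+b$. Then $Q(\cdot+2i\lambda)=Q(\cdot+2ib)=1/Q^*$ by
\eqref{eq:key}. Evaluating on $\R-i\lambda$ gives $|F|=|H|$ on $\R+i\lambda$
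outside a discrete set, and by continuity on the whole line. So
$L(F,H)=P(Q)+b$, which is an arithmetic progression by
Lemma \ref{lma:periods}.

To realize a given progression $a\Z+b$, let $E(z)=e^{\pi(z-ib)/a}$ if
$a\neq0$, and $E(z)=z-ib$ if $a=0$. We have $|E(z)+i|=|E(z)-i|$ exactly when
$E(z)$ is real, that is, exactly when $z\in\R+i(a\Z+b)$. Hence
$L(E+i,E-i)=a\Z+b$. Since this set is not all of $\R$, we also have
$E+i\not\sim E-i$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{Ahlfors}
L.~V. Ahlfors.
\emph{Complex Analysis}.
McGraw-Hill, New York, third edition, 1979.

\bibitem{AlaifariWellershoff}
R.~Alaifari and M.~Wellershoff.
Phase retrieval from sampled Gabor transform magnitudes: counterexamples.
\emph{J. Fourier Anal. Appl.}, 28(1):9, 2022.

\bibitem{ChalendarPartington}
I.~Chalendar and J.~R. Partington.
Phase retrieval on circles and lines.
\emph{Canad. Math. Bull.}, 2024. arXiv:2403.16255.

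\bibitem{ChenLuSun}
T.~Chen, H.~Lu, and W.~Sun.
Sampling density for Gabor phase retrieval.
arXiv:2511.13500, 2025.

\bibitem{Jaming}
P.~Jaming.
Uniqueness results in an extension of Pauli's phase retrieval problem.
\emph{Appl. Comput. Harmon. Anal.}, 37(3):413--441, 2014.

\bibitem{Liehr}
L.~Liehr.
Arithmetic progressions and holomorphic phase retrieval.
arXiv:2308.05722, 2023.

\bibitem{MallatWaldspurger}
S.~Mallat and I.~Waldspurger.
Phase retrieval for the Cauchy wavelet transform.
\emph{J. Fourier Anal. Appl.}, 21:1251--1309, 2015.

\bibitem{Perez}
R.~Perez III.
A note on the phase retrieval of holomorphic functions.
\emph{Canad. Math. Bull.}, 64(4):779--786, 2021. arXiv:2009.02061.

\bibitem{Wellershoff}
M.~Wellershoff.
Phase retrieval of entire functions and its implications for Gabor phase
retrieval.
arXiv:2202.03733, version of January 2024.

\end{thebibliography}

\end{document}
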